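# A second-moment proof of the limit law of the distance-based classifier under a common dominant spike

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ishii (2017) showed that the standardized distance-based classifier converges in distribution to a product of two independent standard normal variables as the dimension and both sample sizes grow. The result requires that the two classes asymptotically share one dominant eigenvalue and its eigenvector, that the first principal component scores are Gaussian, and that the mean difference contributes negligibly to the variance. We prove it by computing one variance and one covariance. The computation also gives a finite-sample mean-square error bound that needs only second moments.

**Key words and phrases:** Distance-based classifier, HDLSS, Mean-square approximation, Strongly spiked eigenvalue model.

## 1. Introduction

When the dimension $p$ exceeds the sample sizes, sample covariance matrices are singular, and it is natural to classify by Euclidean distance. The error rates of such a rule depend on whether a few eigenvalues dominate the covariance structure. This note concerns the case of a single dominant eigenvalue.

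For $j=1,2$, let $\pi_j$ be a $p$-variate distribution with mean $\mu_j$ and covariance matrix $\Sigma_j\neq O$. Write $\lambda_j$ for the largest eigenvalue of $\Sigma_j$ and $h_j$ for a corresponding unit eigenvector. The training data $x_{j1},\dots,x_{jn_j}$ are drawn from $\pi_j$, where $n_j\ge2$. Their sample mean is $\bar x_j$ and their unbiased sample covariance matrix is $S_j$. The observation $x_0$ to be classified is drawn from $\pi_i$, and $i'=3-i$ denotes the other class. All observations are independent. Put
$$
\mu=\mu_2-\mu_1,\qquad \Delta=\|\mu\|^2,\qquad n_{\min}=\min\{n_1,n_2\}.
$$
All limits are taken as $p\to\infty$ and $n_{\min}\to\infty$.

Distance-based rules for high-dimension, low-sample-size (HDLSS) data were studied by Hall et al. (2005) and Chan and Hall (2009). Aoshima and Yata (2014) proved that the bias-corrected rule is asymptotically normal under conditions that include $\lambda_j^2/\mathrm{tr}(\Sigma_j^2)\to0$ for both classes. If this ratio stays away from zero for some class, one has the strongly spiked eigenvalue (SSE) model of Aoshima and Yata (2018). Aoshima and Yata (2019) treated that model by transforming the data to remove the spikes. For the untransformed rule with a common dominant spike, Ishii (2017, Theorem 3.2) obtained the product-normal limit.

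The only proof of that theorem known to us is the original one. It expands the observations in the eigenbases of the two classes, separates the spiked coordinates from the others, and controls the remainders by seven Chebyshev bounds. Nakayama (2026) uses a similar separation for inner products in a study of support vector machines.

We show instead that the classifier has asymptotic correlation one with a variable whose distribution is exactly the limit law. The variance of the classifier has a simple closed form, and the covariance follows from $\Sigma_jh_j=\lambda_jh_j$. No eigenbasis expansion or separation of coordinates is needed. Comparing two statistics through their second moments is the classical idea behind the projection method of Hájek (1968); see also van der Vaart (1998, Chapter 11). The comparison variable is Ishii's leading term.

## 2. The classifier and its first two moments

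The rule of Aoshima and Yata (2014), which is equivalent to that of Chan and Hall (2009), is based on
$$
W(x_0)=\Big(x_0-\frac{\bar x_1+\bar x_2}{2}\Big)^T(\bar x_2-\bar x_1)-\frac{\mathrm{tr}(S_1)}{2n_1}+\frac{\mathrm{tr}(S_2)}{2n_2}. \tag{2.1}
$$
It chooses $\pi_1$ when $W(x_0)<0$ and $\pi_2$ otherwise. Let $e(i)$ be its error probability when $x_0\in\pi_i$.

The following formulas are stated in Aoshima and Yata (2019, Section 2). They involve no condition on the eigenvalues, and we derive them in the Appendix.

**Lemma 2.1.** *When $x_0\in\pi_i$, we have $E\{W(x_0)\}=(-1)^i\Delta/2$ and*
$$
\mathrm{Var}\{W(x_0)\}=\sum_{j=1}^2\frac1{n_j}\Big\{\mathrm{tr}(\Sigma_i\Sigma_j)+\frac{\mathrm{tr}(\Sigma_j^2)}{2(n_j-1)}\Big\}+\mu^T\Big(\Sigma_i+\frac{\Sigma_{i'}}{n_{i'}}\Big)\mu. \tag{2.2}
$$

## 3. Limit law under a common dominant spike

Define the first principal component scores and their averages by
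$$
z_0=\frac{h_i^T(x_0-\mu_i)}{\lambda_i^{1/2}},\qquad z_{jk}=\frac{h_j^T(x_{jk}-\mu_j)}{\lambda_j^{1/2}},\qquad \bar z_j=\frac1{n_j}\sum_{k=1}^{n_j}z_{jk}.
$$
The scores are independent, with mean zero and variance one. We use the following conditions for $j=1,2$, numbered as in Ishii (2017). Condition (B-ii) of that paper is not a hypothesis of the theorem.

**(B-i)** $\ \mathrm{tr}(\Sigma_j^2)/\lambda_j^2\to1$.

**(B-iii)** $\ $The first score of an observation from $\pi_j$ has the distribution $N(0,1)$.

**(B-iv)** $\ \lambda_1/\lambda_2\to1$ and $h_1^Th_2\to1$.

**(B-v′)** $\ n_{\min}\,\mu^T\Sigma_j\mu/\lambda_1^2\to0$.

Ishii's (B-v) is printed with $\lambda_1$ in place of $\lambda_1^2$, although the proof there uses (B-v′). The printed condition implies (B-v′) whenever $\liminf\lambda_1>0$, in particular for a diverging spike. Remark 3.2 shows that the printed condition is insufficient if $\lambda_1$ may tend to zero.

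Let $u_n=(n_1^{-1}+n_2^{-1})^{-1/2}$. We compare
$$
V=u_n\frac{W(x_0)-(-1)^i\Delta/2}{\lambda_1}\qquad\text{and}\qquad T=z_0\cdot u_n(\bar z_2-\bar z_1).
$$
Put $g_j=\lambda_j^{1/2}h_j$ and
$$
\tau=\max_{j=1,2}\frac{\mathrm{tr}(\Sigma_j^2)}{\lambda_1^2},\qquad
\rho=\min_{j,l=1,2}\frac{g_j^Tg_l}{\lambda_1},\qquad
\gamma=\frac{n_{\min}\,\mu^T(\Sigma_1+\Sigma_2)\mu}{\lambda_1^2}.
$$
The next bound needs none of the four conditions.

**Lemma 3.1.** *For every $p$ and all $n_1,n_2\ge2$, when $x_0\in\pi_i$ for $i=1,2$,*
$$
E\{(V-T)^2\}\le(\tau-1)+2(1-\rho)+\frac{\tau}{n_{\min}}+\gamma. \tag{3.1}
$$

The limit law follows by letting the right-hand side tend to zero.

**Theorem 3.1 (Ishii, 2017, Theorem 3.2).** *Suppose that (B-i), (B-iii), (B-iv) and (B-v′) hold, and let $U_1,U_2$ be independent $N(0,1)$ variables. Then, for $x_0\in\pi_i$ and $i=1,2$,*
$$
u_n\frac{W(x_0)-(-1)^i\Delta/2}{\lambda_1}\ \Rightarrow\ U_1U_2
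$$
*as $p\to\infty$ and $n_{\min}\to\infty$, where $\Rightarrow$ denotes convergence in distribution.*

There is no restriction on the relative growth of $p$, $n_1$ and $n_2$. The standing fourth-moment assumption of Ishii (2017) is not used.

**Remark 3.1.** The law of $U_1U_2$ is continuous and symmetric, so the distribution functions in Theorem 3.1 converge uniformly. Under the same conditions, we therefore recover Ishii's formula for the error rates:
$$
e(i)=P\Big(U_1U_2\le-\frac{u_n\Delta}{2\lambda_1}\Big)+o(1),\qquad i=1,2.
$$

**Remark 3.2.** Let $h$ be a unit vector and take Gaussian classes with
$$
n_1=n_2=p,\qquad \Sigma_1=\Sigma_2=p^{-2}hh^T,\qquad \mu=h/p.
$$
Conditions (B-i), (B-iii) and (B-iv) hold. So does the printed (B-v), since $n_{\min}\mu^T\Sigma_j\mu/\lambda_1=1/p$. However, the first term on the right of (A.1) below contributes to $V$ a normal variable of variance $(p+1)/2$, while the contributions of the other terms have bounded variance. Hence $V$ has no limit distribution. The printed statement must therefore be read either with (B-v′) or with $\lambda_1$ bounded away from zero. Theorem 3.1 covers both readings.

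## Appendix

**Proof of Lemma 2.1.** Put $y_0=x_0-\mu_i$, $y_{jk}=x_{jk}-\mu_j$ and $\bar y_j=\bar x_j-\mu_j$. Since $(n_j-1)\mathrm{tr}(S_j)=\sum_k\|y_{jk}\|^2-n_j\|\bar y_j\|^2$, we have
$$
Q_j:=\frac12\Big\{\|\bar y_j\|^2-\frac{\mathrm{tr}(S_j)}{n_j}\Big\}=\frac{\sum_{k<l}y_{jk}^Ty_{jl}}{n_j(n_j-1)}.
$$
Multiplying out (2.1), as in Ishii (2017, (A.7)), gives
$$
W(x_0)-(-1)^i\Delta/2=\mu^T(y_0-\bar y_{i'})+y_0^T(\bar y_2-\bar y_1)+Q_1-Q_2. \tag{A.1}
$$
The right-hand side is a linear combination of the mean-zero variables
$$
\mu^Ty_0,\qquad \mu^Ty_{i'k},\qquad y_0^Ty_{jk},\qquad y_{jk}^Ty_{jl}\quad(k<l).
$$
By independence, their variances are $\mu^T\Sigma_i\mu$, $\mu^T\Sigma_{i'}\mu$, $\mathrm{tr}(\Sigma_i\Sigma_j)$ and $\mathrm{tr}(\Sigma_j^2)$, respectively. They are uncorrelated, because in the product of any two distinct ones, some centered observation occurs exactly once. Adding the variances with the squared coefficients from (A.1) gives (2.2). $\square$

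**Proof of Lemma 3.1.** The weights $w_j=u_n^2/n_j$ satisfy $w_1+w_2=1$. Independence of the scores gives $E(T^2)=w_1+w_2=1$.

The Cauchy–Schwarz inequality gives $\mathrm{tr}(\Sigma_i\Sigma_j)\le\tau\lambda_1^2$. Also, $2(n_j-1)\ge n_{\min}\ge u_n^2$. Hence Lemma 2.1 yields
$$
E(V^2)\le\tau+\frac{\tau}{n_{\min}}+\gamma. \tag{A.2}
$$

From $\Sigma_jh_j=\lambda_jh_j$ we obtain $E(z_0x_0)=g_i$ and $E(\bar z_j\bar x_j)=g_j/n_j$. By (2.1), $W(x_0)$ is $x_0^T(\bar x_2-\bar x_1)$ plus a function of the training data alone. Integrating over $x_0$ first and using $E(z_0)=0$, we find
$$
E(VT)=\frac{u_n^2}{\lambda_1}\,g_i^TE\{(\bar x_2-\bar x_1)(\bar z_2-\bar z_1)\}
=\sum_{j=1}^2w_j\frac{g_i^Tg_j}{\lambda_1}\ \ge\ \rho. \tag{A.3}
$$
Substituting (A.2) and (A.3) into $E\{(V-T)^2\}=E(V^2)-2E(VT)+1$ gives (3.1). $\square$

**Proof of Theorem 3.1.** Conditions (B-i) and (B-iv) give $\tau\to1$ and $\rho\to1$, and (B-v′) gives $\gamma\to0$. Thus $V-T\to0$ in mean square by Lemma 3.1. Under (B-iii), $z_0$ and $u_n(\bar z_2-\bar z_1)$ are independent $N(0,1)$ variables, so $T$ has exactly the law of $U_1U_2$. Therefore $V\Rightarrow U_1U_2$. $\square$

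## References

Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Annals of the Institute of Statistical Mathematics* **66**, 983–1010.

Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statistica Sinica* **28**, 43–62. arXiv:1602.02491.

Aoshima, M. and Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. *Annals of the Institute of Statistical Mathematics* **71**, 473–503. arXiv:1710.10768.

Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika* **96**, 469–478.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics* **39**, 325–346.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B* **67**, 427–444.

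Ishii, A. (2017). Asymptotic distribution of the distance-based classifier under a strongly spiked eigenvalue model. *RIMS Kôkyûroku* **2047**, 1–9.

Nakayama, Y. (2026). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
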